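# One Test Reward Suffices: A Short Proof of the Goodhart Stopping Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An update that improves a proxy reward may lower the true reward. When the two rewards are within an angle $\theta$, the stopping theorem of Karwowski et al. (2024) says exactly which updates carry this risk. We prove their theorem using a single *test reward*: the normalised proxy minus $\sin\theta$ times the direction of the update. The same vector gives both implications, and each takes one expansion of a squared norm. The argument needs no spherical geometry, rotation or angle addition. It covers every $\theta\in[0,\pi/2]$, including the endpoints. The theorem was stated for $\theta\in[0,\pi]$, but we show that one implication is *false* for every obtuse $\theta$, and we give the exact answer in that range too.

## 1 Introduction

A reinforcement learning agent is trained on the reward that its designer can write down or learn, and this is seldom the reward that the designer intends. Optimising such a proxy often helps at first and does harm later. The pattern is known as *Goodharting*, after Goodhart (1975). It raises a basic question: *which policy updates are safe for every reward close to the proxy?*

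Karwowski et al. (2024, Theorem 1) answer this question when closeness is measured by an angle. They compare the proxy gain of an update, per unit of distance travelled in occupancy space, with a threshold proportional to $\sin\theta$. The update harms some nearby reward precisely when its gain is below the threshold. Their early stopping method rests on this criterion.

In this paper, we give a simpler proof. First, we write down one reward whose preference between the two policies is the threshold condition itself. Next, we show that if this reward objects to the update, then it is close enough to the proxy to be a witness, and if it does not, then no close reward objects. Finally, we settle the obtuse angles, where the criterion as printed fails. The proof of the main theorem is at the start of Appendix A. It uses only the definitions of Section 2, the inequality $a^2+b^2\ge 2ab$, and Cauchy–Schwarz.

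### 1.1 Related Work

Skalse et al. (2022) formalise reward hacking as a disagreement between two rewards about the order of two policies, and Gao et al. (2023) measure overoptimisation in language models. The setting and the theorem studied here are due to Karwowski et al. (2024). They prove one implication with the triangle inequality for angles, and the other by rotating the proxy in a plane. In contrast, we obtain both from one linear formula.

The Euclidean fact underneath the theorem is classical: the dual of a circular cone is the circular cone with the complementary angle. It can be proved by rescaling to the second-order cone (see Zhou & Chen, 2013), which is self-dual (Boyd & Vandenberghe, 2004, Example 2.25). We make no claim to this fact, and we do not assume it.

Two familiar ideas lie behind our test reward. One is that the rays through a ball form a circular cone (see e.g. Bienstock et al., 2016, Appendix A). The other is that the worst reward in a Euclidean ball is found by shifting its centre against the occupancy measure, as in reward-robust MDPs (Derman et al., 2021; Gadot et al., 2024).

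The closest argument is the bound of Laidlaw et al. (2025, Theorem 5.1) for correlated proxies. In a different inner product, it gives the safety half of the criterion. Liu et al. (2026) compute the exact worst case in that model with Lagrange multipliers. Our safety step is a mirror image of the bound of Laidlaw et al., arranged so that the same vector also proves the converse. We compare these routes in Section 5.

## 2 Preliminaries

Fix a Markov decision process with finite state and action sets $S$ and $A$, transition function $\tau$, an initial state distribution, and discount $\gamma$. A *reward* is a vector $R\in\mathbb R^{S\times A}$, and $J_R(\pi)$ is the expected discounted return of a policy $\pi$. Norms and inner products are Euclidean.

### 2.1 Returns as Inner Products

**Definition 1** (Occupancy measure). For a policy $\pi$, let
$$\eta^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,\ a_t=a).$$

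We assume that these sums are finite, as they always are when $\gamma<1$. Exchanging sum and expectation gives $J_R(\pi)=R\cdot\eta^\pi$.

Let $V\subseteq\mathbb R^{S\times A}$ be a linear subspace containing every difference $\eta^{\pi'}-\eta^{\pi}$, and let $M_\tau$ be the orthogonal projection onto $V$. Karwowski et al. describe $V$ as the span of the occupancy measures, and compute it as the kernel of the flow constraints. Our theorem covers both readings.

### 2.2 Comparing Rewards and Policies

**Definition 2** (Projected angle). If $M_\tau R_0$ and $M_\tau R_1$ are nonzero, then $\arg(R_0,R_1)\in[0,\pi]$ is the angle between them. Given a proxy $R_1$ and a bound $\theta$, we call $R_0$ *admissible* if $\arg(R_0,R_1)\le\theta$.

Throughout, $M_\tau R_1\neq0$ and $\eta^{\pi_A}\ne\eta^{\pi_B}$. Without these conditions, the angle or the quotient in the theorem is undefined. We may therefore form the unit vectors
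$$r=\frac{M_\tau R_1}{\|M_\tau R_1\|},\qquad d=\frac{\eta^{\pi_B}-\eta^{\pi_A}}{\|\eta^{\pi_B}-\eta^{\pi_A}\|}.$$
Both lie in $V$. Hence every reward $R$ satisfies
$$\frac{J_R(\pi_B)-J_R(\pi_A)}{\|\eta^{\pi_B}-\eta^{\pi_A}\|}=R\cdot d=(M_\tau R)\cdot d. \tag{1}$$
In particular, a reward with $M_\tau R=0$ is indifferent between the policies, so it does not matter whether such rewards count as admissible.

## 3 Explaining the Threshold

This section gives the picture behind the proof. The proof itself does not rely on it.

For acute $\theta$, the admissible rewards in $V$ form a cone around $r$. Seen from the origin, the ball with centre $r$ and radius $\sin\theta$ exactly fills this cone. Scaling a reward does not change its preferences, so we can search the ball instead of the cone. On the ball, the point least favourable to the update $d$ is easy to find: start at the centre and move one radius against $d$.

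**Definition 3** (Test reward). The *test reward* of the update from $\pi_A$ to $\pi_B$ is
$$w=r-(\sin\theta)\,d\ \in V.$$

Since $w\cdot d=r\cdot d-\sin\theta$, the threshold $\sin\theta$ is just the radius of the ball.

## 4 Detecting Goodharting with One Reward

The equivalence of (a) and (b) below is the theorem of Karwowski et al. Condition (c) names the witness. All proofs are in Appendix A.

**Theorem 1** (Stopping criterion). *Let $R_1$ be a reward, let $\pi_A,\pi_B$ be policies, and let $\theta\in[0,\pi/2]$. The following are equivalent.*

*(a) Some reward $R_0$ has $\arg(R_0,R_1)\le\theta$ and $J_{R_0}(\pi_A)>J_{R_0}(\pi_B)$.*

*(b)* $\displaystyle\frac{J_{R_1}(\pi_B)-J_{R_1}(\pi_A)}{\|\eta^{\pi_B}-\eta^{\pi_A}\|}<\sin(\theta)\,\|M_\tau R_1\|.$

*(c) The test reward has $J_w(\pi_A)>J_w(\pi_B)$.*

*When they hold, one may take $R_0=w$ in (a).*

**Corollary 1** (Early stopping). *Let $\theta\in[0,\pi/2]$, and let $\pi_0,\pi_1,\dots$ be policies whose consecutive occupancy measures are distinct. Suppose that $k$ is the first index for which $(\pi_k,\pi_{k+1})$ satisfies (b). Then $k$ is the largest index such that*
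$$J_{R_0}(\pi_0)\le\dots\le J_{R_0}(\pi_k)\quad\text{for every admissible }R_0.$$
*If the quotients in (b) are nonincreasing along the sequence, then each step from $\pi_k$ onwards lowers some admissible reward.*

In words, the stopping rule keeps the longest initial part of the run on which no admissible reward ever falls.

The original theorem allows any $\theta\in[0,\pi]$. Beyond $\pi/2$, however, the admissible set keeps growing while $\sin\theta$ shrinks. Our next result gives the correct answer there.

**Proposition 1** (Obtuse angles). *Let $\theta\in(\pi/2,\pi]$. Then (a) fails if $\dim V=1$, $d=r$ and $\theta<\pi$, and it holds in every other case.*

In the exceptional case, (b) reads $1<\sin\theta$ and also fails. Thus (b) implies (a) on the whole interval $[0,\pi]$. The converse is false for every obtuse $\theta$, as Appendix B shows in an MDP with one state. Together, Theorem 1 and Proposition 1 decide (a) for every instance of the original statement, and so prove that statement wherever it is true.

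## 5 Discussion

**Comparison with other proofs:** The theorem is elementary, and what we simplify is the machinery and case analysis needed for a complete proof.

- The original proof invokes the triangle inequality on the sphere, and builds its witness by a rotation in the plane of $r$ and $d$. The rotation needs a separate case when that plane is undetermined, or when the two angles being added sum to more than $\pi$.
- The conic proof splits vectors into components along and across $r$. It then either uses an angle addition formula, or rescales by $\tan\theta$ and proves self-duality of the second-order cone. Its witness requires normalising the transverse part of $d$, which may vanish. The rescaling also excludes $\theta=0$ and $\theta=\pi/2$.
- In our notation, the bound of Laidlaw et al. is $(\cos\theta)\,v\cdot d\ge r\cdot d-\sin\theta$, for a unit reward $v$ at angle $\theta$ from $r$. This is Cauchy–Schwarz for the residual $r-(\cos\theta)v$. The converse needs a further construction.

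We use the residual $r-(\sin\theta)d$ instead. It does not depend on the unknown reward, so it can serve as the witness too. No second construction is needed, and the dimension and the relative position of $r$ and $d$ play no role.

**Key assumptions:** Apart from (1), the proof uses only the axioms of a real inner product space. The hypothesis $\theta\le\pi/2$ enters once, when we pass from $\|w\|^2\le\cos^2\theta$ to $\|w\|\le\cos\theta$.

**Limitations:** The test reward decides whether a loss is possible, but does not in general give the largest loss among rewards of a fixed norm. Karwowski et al. also state a corollary that the stopping point maximises worst-case *return* along a concave run. This does not follow from the theorem, and we do not claim it. Appendix B shows that it is vacuous or false, depending on how rewards are normalised. Corollary 1 above is the guarantee that the theorem supplies.

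## A Proofs

**Theorem 1** (Stopping criterion). *For $\theta\in[0,\pi/2]$, conditions (a), (b) and (c) are equivalent. When they hold, $w$ is a witness for (a).*

*Proof.* By (1), conditions (b) and (c) both say that $w\cdot d<0$. Condition (a) says that some unit vector $v\in V$ has $v\cdot r\ge\cos\theta$ and $v\cdot d<0$.

Suppose that $w\cdot d<0$, so that $w\neq0$. Expanding $\|r-w\|^2=\sin^2\theta$ gives
$$2\,w\cdot r=\|w\|^2+\cos^2\theta\ \ge\ 2\|w\|\cos\theta .$$
So (a) holds with $v=w/\|w\|$.

Suppose that $w\cdot d\ge0$. Expanding $\|w+(\sin\theta)d\|^2=1$ gives $\|w\|^2\le\cos^2\theta$. For any unit vector $v$ with $v\cdot r\ge\cos\theta$, Cauchy–Schwarz then gives
$$(\sin\theta)\,v\cdot d=v\cdot r-v\cdot w\ \ge\ \cos\theta-\|w\|\ \ge\ 0 .$$
Hence $v\cdot d\ge0$ (if $\theta=0$, this holds because $v=r=w$). So (a) fails. ∎

**Corollary 1** (Early stopping). *The first index $k$ satisfying (b) is the largest index up to which every admissible return is nondecreasing. If the quotients are nonincreasing, then each step from $\pi_k$ onwards lowers some admissible reward.*

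*Proof.* By Theorem 1, a step lowers some admissible reward exactly when it satisfies (b). No step before $k$ satisfies (b), and step $k$ does. If the quotients are nonincreasing, so does every later step. ∎

**Proposition 1** (Obtuse angles). *For $\theta\in(\pi/2,\pi]$, condition (a) fails exactly when $\dim V=1$, $d=r$ and $\theta<\pi$.*

*Proof.* If $d\neq r$, then $r\cdot d<1=\sin(\pi/2)$. Theorem 1 at the angle $\pi/2$ then supplies a witness, and it is admissible for $\theta$ too.

Now let $d=r$. If $\theta=\pi$, take $R_0=-r$. If $\dim V\ge2$, choose a unit vector $e\in V$ orthogonal to $r$, and take $R_0=(\cos\theta)r+(\sin\theta)e$. In both cases, $\arg(R_0,R_1)=\theta$ and $R_0\cdot d=\cos\theta<0$, so (a) holds by (1).

In the remaining case, $\dim V=1$ and $\theta<\pi$. Every admissible reward then projects to a positive multiple of $r=d$, so (a) fails by (1). ∎

## B Two Simple Counterexamples

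Take one state, three actions and $\gamma=0$. Write $a_i$ for the policy that plays action $i$, whose occupancy measure is the $i$th basis vector. Let $V$ be the plane of vectors with coordinate sum zero. Put $R_1=(1,-1,0)$, so that $\|M_\tau R_1\|=\sqrt2$. The vectors
$$r=\tfrac1{\sqrt2}(1,-1,0),\qquad e=\tfrac1{\sqrt6}(1,1,-2)$$
form an orthonormal basis of $V$.

**Obtuse angles.** Let $\pi_A=a_2$ and $\pi_B=a_1$, so that $d=r$. Condition (b) reads $\sqrt2<\sqrt2\sin\theta$, which never holds. Yet for each $\theta\in(\pi/2,\pi]$, the reward $R_0=(\cos\theta)r+(\sin\theta)e$ is admissible and has
$$J_{R_0}(\pi_B)-J_{R_0}(\pi_A)=\sqrt2\cos\theta<0.$$
Hence (a) holds and (b) does not. The same example works with $V=\mathbb R^3$.

**Worst-case return.** Let $\theta=\pi/4$, and consider the run $\pi_0=a_3$, $\pi_1=a_1$. It improves the proxy, and it is concave because it has only one step. Its quotient is $1/\sqrt2$ and the threshold is $1$, so the rule stops at $\pi_0$.

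If only $\|M_\tau R_0\|=m>0$ is fixed, then constants can be added to $R_0$, and every policy has worst-case return $-\infty$. If we also require $R_0\in V$, then the admissible rewards are $m\big((\cos\varphi)r+(\sin\varphi)e\big)$ with $|\varphi|\le\pi/4$. Their returns are
$$J_{R_0}(\pi_0)=-\frac{2m\sin\varphi}{\sqrt6},\qquad J_{R_0}(\pi_1)=m\left(\frac{\cos\varphi}{\sqrt2}+\frac{\sin\varphi}{\sqrt6}\right).$$
The first is negative at $\varphi=\pi/4$. The second is always positive, since $\cos\varphi\ge|\sin\varphi|$. So $\pi_1$ has a strictly better worst-case return than the stopping point $\pi_0$.
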